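\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theo]{{\sc Remark}}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathbb M}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\Pm}{\mathcal M_1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Large deviations for subunitary matrices]{Large deviations for the complex eigenvalues of invariant ensembles of subunitary matrices}
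\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Depending on its behaviour under time reversal, the reflection matrix of a mesoscopic conductor is a general, a complex symmetric or a complex self-dual contraction. In these three classes we study the invariant ensembles whose squared singular values are weighted by an arbitrary continuous potential on $[0,1]$, which may increase to infinity at $1$. We prove a joint large deviation principle, with speed $n^2$, for the empirical measures of the singular values and of the eigenvalues. For general contractions the rate function is built from logarithmic energies and the limit of the spherical integral. For symmetric contractions it is half as large. For self-dual contractions it is not simply doubled, but is given by a minimization over balayages. As an application we find the rate functions for the eigenvalues of $n\times n$ corners of COE and CSE matrices of size $N$, when $N/n$ has a finite limit larger than $2$.
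\end{abstract}

\maketitle

Much of what can be measured on a mesoscopic conductor is read off from its scattering matrix. The block which describes reflection into one lead is a contraction, or subunitary matrix. So is the one-step evolution of a cavity that leaks or absorbs, and its complex eigenvalues are the resonances of the cavity. Time reversal symmetry forces these matrices to be complex symmetric or, in the presence of spin-orbit scattering, complex self-dual. The three resulting classes are labelled A, AI$^\dagger$, AII$^\dagger$ and have Dyson indices $\beta=2,1,4$. They are believed to represent all bulk universality classes of non-Hermitian random matrices (\cite{HKKU}).

In each class we consider the ensemble of contractions $X$ with Lebesgue density proportional to
\[
\exp\Bigl(-\frac{\beta n}{2}\sum_{i=1}^n V(\alpha_i)\Bigr),
\]
where $\alpha_1,\dots,\alpha_n\in[0,1]$ are the squared singular values of $X$. These form a log-gas, because the Hermitization of $X$ belongs to class AIII, CI or DIII of the tenfold way. Eichelsbacher and Stolz \cite{ES}, extending \cite{BAG}, proved a Large Deviation Principle (LDP) for such gases in all ten classes and for general weights. With the above normalization, the symmetry class enters their rate function only through the factor $\beta/2$. We ask what happens to the eigenvalues of $X$.

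Let us review what is known. The LDPs for Ginibre matrices (\cite{BAZ}, \cite{HP}) and for truncated Haar unitaries (\cite{PR}) start from an explicit Coulomb gas density. For general potentials in class A, the law of large numbers is the single ring theorem (\cite{FZ}, \cite{GKZ}), and Kieburg and K\"osters \cite{KK} expressed the joint eigenvalue density through the spherical transform. Work on the other two classes has centred on special ensembles. For the Gaussian self-dual ensemble, Hastings \cite{Ha} argued that widely separated eigenvalues behave like a Coulomb gas with $\beta=4$. The one-point density of the Gaussian symmetric ensemble was found in \cite{AFS}, and Xiao, Chen and Ryu \cite{XCR} have recently identified the Gaussian joint densities with Calogero scattering states. Circular ensembles with one row and column removed were solved in \cite{KiKo}. We know of no LDP for the eigenvalues under a general potential in any of the three classes.

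We prove one in all three, jointly with the singular values (Theorem \ref{main}). The potential is assumed continuous on $[0,1]$, except that it may increase to $+\infty$ at $1$. Write
\[
U^\mu(\zeta)=\int\log\frac1{|\zeta-z|}\,\mu(dz),\qquad \En(\mu)=\int U^\mu\,d\mu .
\]
For compactly supported probability measures write $\mu\prec\eta$, and call $\eta$ a \emph{balayage} of $\mu$, if $U^\eta\le U^\mu$ on $\C$. Let $\sigma$ stand for the distribution of the $\alpha_i$ and $\mu$ for that of the eigenvalues. We give a formula for the rate function $I_2(\sigma,\mu)$ of class A, and we show that
\[
I_1=\tfrac12 I_2,\qquad
I_4(\sigma,\mu)=\inf_{\eta\succ\mu}\bigl\{2I_2(\sigma,\eta)+\En(\mu)-\En(\eta)\bigr\}.
\]
For every admissible $V$, the function $I_4$ differs from $2I_2$. The reason is the instability of non-normal spectra. A perturbation of small rank can move the eigenvalues from $\eta$ to any $\mu\prec\eta$ without changing $\sigma$. Its cost is a ratio of volumes in the space of characteristic polynomials, and this ratio does not depend on $\beta$.

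All our state spaces are compact metric spaces of measures with the weak topology. Probability measures $P_n$ on such a space satisfy an LDP with speed $n^2$ and rate function $I$ if $I$ is lower semi-continuous and
\begin{itemize}
\item $\limsup n^{-2}\log P_n(F)\le-\inf_F I$ for closed sets $F$,
\item $\liminf n^{-2}\log P_n(G)\ge-\inf_G I$ for open sets $G$.
\end{itemize}

Section \ref{s1} describes the three classes and proves integration formulae that replace the Schur decomposition. Section \ref{s2} compares the singular values of a triangular matrix with its diagonal. Section \ref{s3} contains the main theorem and its proof. In Section \ref{s4} we specialize to truncated circular ensembles.

\section{Symmetries of subunitary matrices}\label{s1}

Throughout, $k=\beta/2$. We write $L(a)$ for the empirical measure and $\Delta(a)$ for the Vandermonde determinant of a vector $a$, $\|\cdot\|$ for the operator norm, $\D_R$ for the closed disc of radius $R$, and $\D=\D_1$. Constants $C$ do not depend on $n$. The matrix spaces $\M$ are as follows. In each of them $T$ is an arbitrary complex $r\times r$ matrix.

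\begin{description}
\item[Class A] Here $\beta=2$, $r=n$ and $X=T$.
\item[Class AI$^\dagger$] Here $\beta=1$ and $r=\lfloor n/2\rfloor$. After a fixed unitary conjugation, the complex symmetric $n\times n$ matrices become
\[
X=\begin{pmatrix}T&B\\ \Gamma&T\tp\end{pmatrix}\ (n\text{ even}),\qquad
X=\begin{pmatrix}T&b&B\\ w\tp&b_0&b\tp\\ \Gamma&w&T\tp\end{pmatrix}\ (n\text{ odd}),
\]
with $B,\Gamma$ symmetric, $b,w\in\C^r$ and $b_0\in\C$.
\item[Class AII$^\dagger$] Here $\beta=4$, $r=n$, and
\[
X=\begin{pmatrix}T&B\\ \Gamma&T\tp\end{pmatrix}
\]
with $B,\Gamma$ skew symmetric. Eigenvalues and singular values come in equal pairs, and each pair is counted once.
\end{description}

Thus $X$ always has $n$ eigenvalues $z=(z_i)$ and $n$ squared singular values $\alpha=(\alpha_i)$. We denote the eigenvalues of $T$ by $t=(t_j)$. Lebesgue measure on $\M$ induces a multiple of $|\Delta(\alpha)|^\beta d\alpha$ (\cite[Cor.\ 2.3]{ES}). In the last two classes $\Omega X$ runs through all symmetric, respectively skew symmetric, matrices. Here $\Omega$ is the block antidiagonal matrix with identity blocks, the lower one taken with a minus sign in class AII$^\dagger$.

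For $v\in\C^r$ put
\begin{gather*}
p_T(\zeta)=\det(\zeta-T),\qquad q_{T,v}(\zeta)=\adj(\zeta-T)v,\\
K(T,v)=\det(v,Tv,\dots,T^{r-1}v).
\end{gather*}
For a row vector $\xi$ one has the pole placement identities of linear control theory,
\begin{equation}\label{feed}
p_{T+v\xi}=p_T-\xi q_{T,v},\qquad q_{T+v\xi,v}=q_{T,v}.
\end{equation}
The coefficient matrix of $q_{T,v}$ has determinant $\pm K(T,v)$. Hence $K(T+v\xi,v)=K(T,v)$, and $\xi\mapsto p_{T+v\xi}$ has real Jacobian $|K(T,v)|^2$. Volumes of sets of polynomials always refer to their coefficients.

\begin{prop}\label{int}
Let $F\ge0$ be a measurable function of $(\alpha,z)$. Up to a positive factor independent of $F$, the integral $\int_\M F\,dX$ is equal to the following.
\begin{itemize}
\item[(a)] In class AII$^\dagger$: the integral of $F\,|K(T,v)|^2$ over $T$, $B$ and $|v|\le1$, with $\Gamma=0$.
\item[(b)] In class AI$^\dagger$: the integral of $F\,|K(T\tp,w)|^2$ over $T,B,w$ with $\Gamma=ww\tp$ if $n$ is even, and over $T,B,w,b,b_0$ with $\Gamma=0$ if $n$ is odd.
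\end{itemize}
\end{prop}

\begin{proof}
Let $\mathcal L$ range over the maximal $\Omega$-isotropic subspaces. The unitary matrices preserving $\Omega$ permute them transitively, and conjugation by these matrices preserves $F$. When $\mathcal L$ is spanned by the first $r$ basis vectors, the restriction of the form $\Omega X$ to $\mathcal L$ is $\Gamma$.

For (a), consider the variety of triples $(\mathcal L,X,v)$ with $\Omega X|_{\mathcal L}=0$ and $v\in\mathcal L$, and its projection to $\M\times\C^{2n}$. Tangent vectors at the standard $\mathcal L$ are symmetric matrices $A$. Up to a constant, the complex Jacobian of the projection is the determinant of
\[
A\mapsto(AT-T\tp A,\ Av),
\]
a map between spaces of dimension $n(n+1)/2$. For diagonal $T$ it is $\pm\Delta(t)\prod v_j=\pm K(T,v)$. Both expressions are multiplied by $\det g$ under $(T,v)\mapsto(gTg^{-1},gv)$, so they agree everywhere. The projection is therefore dominant, and its generic fibre has a fixed finite cardinality. The area formula, applied to $F\,1_{\{|v|\le1\}}$, gives (a).

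For (b), use pairs $(\mathcal L,X)$ with $\Omega X|_{\mathcal L}=0$ if $n$ is odd. If $n$ is even, use triples $(\mathcal L,X,w)$ with $w\in\mathcal L^*$ and $\Omega X|_{\mathcal L}=w\otimes w$. In both cases the Jacobian of the projection to $\M$ is, up to a constant, the determinant of
\[
(A,a)\mapsto AT-T\tp A+aw\tp+wa\tp,\qquad A\tp=-A,\ a\in\C^r,
\]
with values in the symmetric matrices. By the same argument this is a nonzero multiple of $K(T\tp,w)$.
\end{proof}

Powers of $|K|$ also occur as weights in the Chern--Simons matrix model \cite{KS}. In (a) the eigenvalues of $X$ are those of $T$. In (b), with $q=q_{T\tp,w}$, a Schur complement gives
\begin{equation}\label{char}
\det(\zeta-X)=\begin{cases}p_T^2-q\tp Bq,& n\text{ even},\\ (\zeta-b_0)p_T^2-2p_T\,q\tp b-q\tp Bq,& n\text{ odd}.\end{cases}
\end{equation}

In all three classes, the Schur decomposition replaces an invariant integral over $T$ by one over upper triangular $T$ with weight $|\Delta(t)|^2$. For such $T$,
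\begin{equation}\label{Ktri}
|K(T\tp,w)|=|\Delta(t)|\prod_{j=1}^r|w_j+a_j|,
\end{equation}
where $a_j$ depends only on $T$ and $w_1,\dots,w_{j-1}$. Indeed, $T$ is diagonalized by a unipotent triangular matrix.

\section{Triangular ensembles}\label{s2}

Let $\T\subset\M$ be the subspace on which $T$ is upper triangular, $\Gamma=0$ and $w=0$. Let $U$ be Haar distributed in ${\rm O}(n)$, ${\rm U}(n)$ or ${\rm Sp}(n)$, according as $\beta=1,2,4$. Write $d_j$ for the $j$-th leading minor of $U\diag(\alpha)U^*$ (the Moore determinant if $\beta=4$), with $d_0=1$. For $s,x\in\R^n$ put
\[
\Phi_s(\alpha)=\E\prod_{j=1}^n\Bigl(\frac{d_j}{d_{j-1}}\Bigr)^{s_j-k(n-j)},\qquad
\Psi(s,x)=\E\exp\sum_{j=1}^n s_j\,(U\diag(x)U^*)_{jj}.
\]
The first is the spherical function of the cone of positive definite real, complex or quaternionic matrices. Both are symmetric in $s$.

\begin{prop}\label{mellin}
For $e\in\R^r$ let $\tilde e=e$ in classes A and AII$^\dagger$. In class AI$^\dagger$ let $\tilde e\in\R^n$ consist of the numbers $e_j/2$ and $(e_j-1)/2$, and of $0$ if $n$ is odd. Lebesgue measure on $\T$ can be normalized so that, for all $e$ and all symmetric measurable $F\ge0$,
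\[
\int_\T F(\alpha)\prod_{j=1}^r|t_j|^{2e_j}\,dX=\int F(\alpha)\,|\Delta(\alpha)|^\beta\,\Phi_{\tilde e}(\alpha)\,d\alpha .
\]
\end{prop}

\begin{proof}
In class A this is the QR decomposition, whose Jacobian is $\prod|t_j|^{2(n-j)}$; compare \cite{KK}. In the other classes we use the duality of Flensted-Jensen \cite{FJ}.

Let $N$ be the size of $X$. Reverse the order of the last $r$ basis vectors. In terms of $S=\Omega X$, the space $\T$ is then given by $S_{ij}=0$ for $i+j\le N$, and $S_{j,N+1-j}=t_j$. On invertible $S$, regard $\prod|t_j|^{2e_j}\delta_\T$ as a generalized function $\vartheta$. For lower triangular $g$ we have $\vartheta(gSg\tp)=\prod|g_{ii}|^{2m_i}\vartheta(S)$. Counting the equations in which each index occurs shows that the numbers $m_i+N-i$ are
\begin{equation}\label{weights}
\begin{array}{ll}
e_j-1,\ e_j\ \ (j\le r),\ \text{and }0\text{ if }n\text{ is odd}&\quad(\text{AI}^\dagger),\\
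e_j+1,\ e_j\ \ (j\le n)&\quad(\text{AII}^\dagger).
\end{array}
\end{equation}
So $\vartheta$ is a highest weight vector for the action of $\mathfrak{gl}_N$ by holomorphic vector fields. The centre of the enveloping algebra acts on it by a character that depends only on the multiset \eqref{weights}. The same then holds for the average $\psi$ of $\vartheta$ over ${\rm U}(N)$.

The group ${\rm GL}_N(\C)$ is transitive on invertible forms and is the product of ${\rm U}(N)$ and the lower triangular group. Hence $(g,S)\mapsto gSg\tp$, with $g$ unitary and $S$ invertible in $\Omega\T$, is a proper analytic submersion. It follows that $\psi$ is a real analytic function. At a unitary form its value does not depend on $e$, since all $|t_j|$ equal $1$ there.

Near the standard real unitary form $S_0$ write $\psi(S)=\tilde\psi(S,\bar S)$ with $\tilde\psi$ holomorphic. Unitary invariance gives, locally,
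\[
\tilde\psi\bigl(gSg\tp,(g\tp)^{-1}S'g^{-1}\bigr)=\tilde\psi(S,S').
\]
Thus $\tilde\psi(\cdot,S_0)$ is invariant under the stabilizer of $S_0$. Restrict it to the orbit of $S_0$ under ${\rm GL}_n(\R)$, respectively ${\rm GL}_n(\mathbb H)$, which is the positive cone. On these cones every invariant differential operator comes from the centre of the enveloping algebra. So the restriction is a multiple of a spherical function (\cite[Ch.\ II, IV]{He}).

For the power function defining $\Phi_s$, the multiset corresponding to \eqref{weights} is $\{2s_j\}$ in the real case and $\{s_j+1,s_j\}$ in the quaternionic case. Hence the spherical function is $\Phi_{\tilde e}$. Finally, for a positive diagonal $a$ in the cone, $\psi(aS_0)=\tilde\psi(aS_0,aS_0)=\tilde\psi(a^2S_0,S_0)$. Therefore $\psi=\psi(S_0)\Phi_{\tilde e}(\alpha)$ near $S_0$, and everywhere by analyticity.
\end{proof}

We keep this normalization on $\T$. We normalize $dT$, and Lebesgue measure on $\M$, so that the constants in the Schur decomposition and in Proposition \ref{int} equal $1$. The measures $dv$ and $dw$ are the standard ones. None of these normalizing factors has to be computed.

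\begin{lem}\label{compare}
Let $\alpha\in(0,16]^n$ have distinct entries, $x_i=\log\alpha_i$ and $u_i=\log^+(1/\alpha_i)$. For all $s\in\R^n$ and $h\ge1$,
\[
\Bigl|\log\frac{|\Delta(\alpha)|^\beta\,\Phi_s(\alpha)}{|\Delta(\alpha)\Delta(x)|^k\,\Psi(s,x)}\Bigr|
\le Cn\Bigl(h+\sum_i\log\bigl(1+(u_i-h)_+\bigr)\Bigr).
\]
\end{lem}

\begin{proof}
Order all spectra increasingly. The spectra $\alpha^l$ of the $l\times l$ corners of $U\diag(\alpha)U^*$ interlace, and their joint density is a constant times
\[
|\Delta(\alpha)|^{1-2k}\prod_{l=1}^{n-1}|\Delta(\alpha^l)|^{2-2k}\prod_{i,j}|\alpha^l_i-\alpha^{l+1}_j|^{k-1}
\]
(\cite{Ne}; see also \cite{BG}). Substitute $\alpha^l=\exp x^l$ and use
\[
|e^a-e^{a'}|=e^{(a+a')/2}\,|a-a'|\,e^{g(a-a')},\qquad g(a)=\log\frac{\sinh(a/2)}{a/2}.
\]
With $y_j=\sum_i x_i^j-\sum_i x_i^{j-1}$ and $\varpi_l=\sum_i\delta_{x_i^{l+1}}-\sum_i\delta_{x_i^l}$, this yields
\[
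\Phi_s(\alpha)=\Bigl|\frac{\Delta(x)}{\Delta(\alpha)}\Bigr|^k\,
\E\exp\Bigl(\sum_j s_jy_j+\frac{1-k}{2}\sum_{l<n}\iint g(a-a')\,d\varpi_l\,d\varpi_l\Bigr).
\]
Now the $x^l$ are the corner spectra of $U\diag(x)U^*$, and $y$ is its diagonal.

By interlacing, the distribution function $F_l$ of $\varpi_l$ takes only the values $0$ and $1$. So $\iint|a-a'|\,d\varpi_l\,d\varpi_l=2\int F_l(1-F_l)=0$. With $\gamma_i=x_i^l-x_i^{l+1}$ it follows that, for $\tau>0$,
\[
\iint(|a-a'|-\tau)_+\,d\varpi_l\,d\varpi_l=\int\bigl(F_l(a+\tau)-F_l(a)\bigr)^2da-\tau
\]
lies between $0$ and $2\sum_i\min(\tau,\gamma_i)$. We have $g(a)=\int_0^\infty(|a|-\tau)_+\,g''(\tau)\,d\tau$ and $0\le g''(\tau)\le\min(1,\tau^{-2})$. Hence the $l$-th double integral is at most $C\sum_i\log(1+\gamma_i)$ in modulus. The parts of the disjoint intervals $(x_i^{l+1},x_i^l)$ above $-h$ have total length at most $h+3$. The part of the $i$-th interval below $-h$ has length at most $(u_i-h)_+$. This gives the bound.
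\end{proof}

We use the following theorem on spherical integrals, proved in \cite{GZ} for $\beta=1,2$ and in \cite{HM} for all $\beta\ge1$. Let $s^{(n)},x^{(n)}\in\R^n$ have uniformly bounded entries, and let their empirical measures converge to the laws of functions $s,x\in L^\infty[0,1]$. Then
\begin{equation}\label{GZ}
\lim_{n\to\infty}\frac1{kn^2}\log\Psi(kn\,s^{(n)},x^{(n)})=\Lambda(s,x)
\end{equation}
exists, depends only on the two laws, and is the same for all $\beta$.

Several properties are immediate from the definition of $\Psi$. The function $\Lambda$ is convex in $s$, and nondecreasing in $x$ if $s\ge0$. Adding a constant $a$ to one argument adds $a$ times the integral of the other. For $s'\ge s$,
\begin{equation}\label{lip}
\inf x\int(s'-s)\le\Lambda(s',x)-\Lambda(s,x)\le\sup x\int(s'-s),
\end{equation}
and likewise with the roles of $s$ and $x$ exchanged. So $\Lambda(\cdot,x)$ extends to a continuous convex function on $L^2[0,1]$, whose scalar product we write $\la\cdot,\cdot\ra$. Its subgradients have mean $\int x$ and values in $[\inf x,\sup x]$. Derivatives of $\Lambda$ were studied in \cite{BGH}; we include a short proof of what we need.

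\begin{lem}\label{grad}
At a bounded nondecreasing $s$, the function $\Lambda(\cdot,x)$ has exactly one subgradient $\nabla\Lambda(s,x)$, and it is nondecreasing.
\end{lem}

\begin{proof}
We may take $\beta=2$. By the Harish-Chandra formula, $\Psi(ns,x)$ is, as a function of $s\in\R^n$, a multiple of
\[
\frac{e^{n|s|^2/2}}{\Delta(s)}\,\det\bigl(e^{-n(s_i-x_j)^2/2}\bigr).
\]
The determinant is a multiple of the Dirichlet heat kernel of the Weyl chamber, so it is log-concave there (\cite{BL}). Let $\phi$ be a Lipschitz function. Along $s_i+\eps\phi(s_i)$, for small $|\eps|$, the second derivative of $\log\Psi$ is therefore at most $Cn^2$. Thus the convex function $\eps\mapsto\Lambda(s+\eps\phi(s),x)$ is also semiconcave, hence differentiable at $0$. This determines $\la\phi(s),y\ra$ for every subgradient $y$.

Next let $s$ be constant on an interval, and let $\phi$ be bounded, of mean zero and supported on that interval. Integrate first over the unitary group of the corresponding block. Concentration of measure on that group (\cite[Sec.\ 4.4]{AGZ}) gives $\Lambda(s+\eps\phi,x)\le\Lambda(s,x)+C\eps^2$. So $y$ is constant on the interval. Hence $y$ is a function of $s$, and it is unique. Its increasing rearrangement is again a subgradient, because $\Lambda$ depends only on the law of $s$.
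\end{proof}

For nondecreasing $x,y:(0,1)\to[-\infty,\infty)$, bounded above, define
\begin{equation}\label{J}
J(x,y)=\sup_{s,\ h>0}\bigl\{\la s,y\ra-\Lambda(s,x\vee(-h))\bigr\}\in[0,\infty].
\end{equation}
Here $s$ runs through the nondecreasing step functions that vanish near $0$. This is a one-sided version of the rate function of \cite{BGH} for the diagonal of a randomly rotated Hermitian matrix. It is nonincreasing in $x$, nondecreasing in $y$, and invariant under a common shift. We record two further properties.
\begin{itemize}
\item[(J1)] If $x\ge-h$, then $J(x,y)=J(x,y\vee(-h))$. To see this, replace $s$ by $0$ where $y<-h$ and use \eqref{lip}.
\item[(J2)] If $x,y$ are bounded and $J(x,y)<\infty$, then $\int y\le\int x$. If they are bounded and $\int y=\int x$, the supremum may be taken over all $s\in L^2$. Both facts follow by rearranging $s$, adding constants and approximating.
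\end{itemize}

For $\sigma\in\Pm([0,1])$ let $x_\sigma$ be the quantile function of $\log\alpha$. For $\eta\in\Pm(\D_4)$ let $y_\eta$ be the quantile function of $\log|z|^2$. Put
\begin{equation}\label{H}
E(\sigma)=\tfrac12\En(\sigma)+\tfrac12\En(\log_*\sigma),\qquad H(\sigma,\eta)=E(\sigma)+J(x_\sigma,y_\eta),
\end{equation}
with $E(\sigma)=\infty$ if $\En(\sigma)=\infty$.

If $\En(\sigma)<\infty$, then $E(\sigma)$ is finite. Indeed, let $\ell(u)=(1+u)^{1/3}-1$. For any probability measure $\nu$ on $[0,\infty)$,
\begin{equation}\label{ell}
\int\ell\,d\nu=\int_0^\infty\ell'(a)\,\nu((a,\infty))\,da\le1+\iint\min(u,u')\,d\nu\,d\nu .
\end{equation}
For $u=\log^+(1/\alpha)$ one has $\min(u,u')\le\log^+(1/|\alpha-\alpha'|)$. This bounds $\En(\log_*\sigma)$ from below, and $\En(\sigma)$ bounds it from above.

Note that $H(\sigma,\eta)=\infty$ unless $\eta$ lives on $\D$. Moreover,
\begin{equation}\label{mono}
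\mu\prec\eta\quad\Longrightarrow\quad H(\sigma,\mu)\le H(\sigma,\eta).
\end{equation}
For averaging $U^\eta\le U^\mu$ over centred circles gives $\int(y_\mu-a)_+\le\int(y_\eta-a)_+$ for all $a$, and hence $\int_\tau^1y_\mu\le\int_\tau^1y_\eta$ for all $\tau>0$.

\begin{prop}\label{triup}
Let $M<kH(\sigma,\eta)$. There are neighbourhoods $O$ of $\sigma$ in $\Pm([0,16])$ and $G$ of $\eta$ in $\Pm(\D_4)$ such that, for large $n$, the set
\[
\{X\in\T:\ \|X\|\le4,\ L(\alpha)\in O,\ L(t)\in G\}
\]
has measure at most $e^{-Mn^2}$.
\end{prop}

\begin{proof}
Fix $s$ and $h_0$ as in \eqref{J}, and a small $\eps>0$. We may assume that $y_\eta$ is finite on a neighbourhood of the support of $s$. Let $e$ be a permutation of $(kn^2r^{-1}s(j/r))_{j\le r}$. If $G$ is small and $L(t)\in G$, then one of the $r!$ permutations satisfies
\[
\prod|t_j|^{2e_j}\ge\exp\bigl(kn^2(\la s,y_\eta\ra-\eps)\bigr).
\]
So it suffices to estimate the integral in Proposition \ref{mellin}. The entries of $\tilde e$ are at least $-1/2$. By monotonicity and \eqref{GZ}, for $O$ small,
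\[
\Psi(\tilde e,x)\le\exp\bigl(kn^2(\Lambda(s,x_\sigma\vee(-h_0))+\eps)\bigr)\prod\alpha_i^{-1/2}.
\]
Choose $h$ so large that $\log(1+(u-h)_+)\le\eps\ell(u)$ and
\[
\log|x-x'|\le\min(\log|x-x'|,h)+\eps\ell(u)+\eps\ell(u').
\]
Apply \eqref{ell} to $L(u)$. Then $|\Delta(\alpha)\Delta(x)|^k$, multiplied by the error factor of Lemma \ref{compare}, is at most
\[
\exp\Bigl(C\eps n^2+C\eps\sum_iu_i-\frac k2\sum_{i\ne j}F(\alpha_i,\alpha_j)\Bigr),
\]
where
\[
F(\alpha,\alpha')=-\log|\alpha-\alpha'|-\min(\log|x-x'|,h)-C\eps\log^+\frac1{|\alpha-\alpha'|}.
\]
The kernel $F$ is a continuous map $[0,16]^2\to\R\cup\{\infty\}$. As in \cite{BAG} and \cite{ES}, truncate it from above and use weak continuity. The remaining factor $\prod\alpha_i^{-1/2}e^{C\eps u_i}$ has integral at most $C^n$. Finally, $\liminf_{\eps\to0}\iint F\,d\sigma\,d\sigma\ge2E(\sigma)$.
\end{proof}

Call $(\sigma,\eta)$ \emph{regular} if
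\begin{itemize}
\item $\sigma$ has finite energy and compact support in $(0,1)$,
\item $\arg z$ has a bounded density under $\eta$,
\item $y_\eta=\nabla\Lambda(s,x_\sigma)$ for a bounded nondecreasing $s$.
\end{itemize}
Then $\eta$ lives on an annulus, $U^\eta$ is continuous, and by (J2) we have $J(x_\sigma,y_\eta)=\la s,y_\eta\ra-\Lambda(s,x_\sigma)$.

\begin{prop}\label{trilow}
Let $(\sigma,\eta)$ be regular. There are points $t^0=t^0(n)\in\C^r$ and sets $\mathcal G_n\subset\T$ of measure at least $\exp(-kn^2H(\sigma,\eta)-o(n^2))$ such that, uniformly on $\mathcal G_n$:
\begin{itemize}
\item[(i)] $L(\alpha)\to\sigma$ and $\|X\|^2\le\max\supp\sigma+o(1)$;
\item[(ii)] $|t_j-t_j^0|\le n^{-3}$, $L(t^0)\to\eta$, $|t_j^0|\ge1/C$, and the arguments of the $t_j^0$ are $1/(Cn)$-separated;
\item[(iii)] $\|(\zeta-T)^{-1}\|\le\exp(n^{2/3})$ whenever $\min_j|\zeta-t_j|\ge n^{-3/2}$.
\end{itemize}
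\end{prop}

\begin{proof}
Write $x=x_\sigma$ and $e_j=kn^2r^{-1}s(j/r)$. We use Proposition \ref{mellin}, Lemma \ref{compare}, \eqref{GZ} and the log-gas lower bound of \cite{BAG}. They give a sequence of conditions $\mathcal S_n$ on $\alpha$, which imply (i) and keep $\alpha$ bounded away from $0$, such that
\begin{equation}\label{lowM}
\int_\T1_{\mathcal S_n}\prod|t_j|^{2e_j}\,dX\ge\exp\bigl(kn^2(\Lambda(s,x)-E(\sigma))-o(n^2)\bigr).
\end{equation}

Divide $\{1,\dots,r\}$ into $O(\sqrt n)$ intervals of length at most $\sqrt n$. Let $X'$ consist of the corresponding diagonal blocks of $T$, and $X''$ of all other coordinates of $\T$. For arbitrary, not necessarily triangular, blocks $X'$, let $\omega$ be the measure of $\{X'':X\in\mathcal S_n\}$. For block diagonal unitaries $U_1,U_2$, the substitution
\[
T\mapsto U_1TU_2,\qquad B\mapsto U_1BU_1\tp,\qquad b\mapsto U_1b
\]
preserves $\alpha$ and $dX''$. So $\omega=\omega(\rho)$ depends only on the singular values $\rho=(\rho_j)$ of the blocks. If $\omega(\rho)>0$, these lie in $[1/C,1]$.

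By Weyl's inequalities $\log|t|$ is majorized by $\log\rho$. There are only $O(n^{3/2})$ coordinates in $X'$. So \eqref{lowM} yields a vector $\rho$, with increasing rearrangement $\rho^\uparrow$, such that
\begin{equation}\label{omega}
\omega(\rho)\prod(\rho_j^\uparrow)^{2e_j}\ge\exp\bigl(kn^2(\Lambda(s,x)-E(\sigma))-o(n^2)\bigr).
\end{equation}
Given any $t^0$ with $|t_j^0|=\rho_j$, let $\mathcal G_n$ consist of those $X\in\T$ for which $X'$ is entrywise within $n^{-3}$ of $\diag(t^0)$ and $(\diag(t^0),X'')\in\mathcal S_n$. Its measure is $\omega(\rho)e^{-o(n^2)}$, and (i) holds. For $\zeta$ as in (iii), the resolvent of each block has norm at most $2n^{3/2}$. The Neumann series in the off-diagonal blocks terminates after $O(\sqrt n)$ terms, which gives (iii).

It remains to identify $\rho$. Let $y$ be a subsequential limit of the quantile functions of $\log\rho_j^2$. Comparing determinants gives $\int y=\int x$. Take $t^0=\rho$ for the moment, and compare \eqref{omega} with Proposition \ref{triup}. We obtain
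\[
J(x,y)\le\la s,y\ra-\Lambda(s,x).
\]
By (J2), $y$ is a subgradient at $s$, so $y=y_\eta$ by Lemma \ref{grad}. Now \eqref{omega} is the asserted bound on the measure. Finally, take equally spaced quantiles of $\arg z$ under $\eta$ as arguments. Match them with the $\rho_j$ according to the ranks of arguments and moduli in a typical sample from $\eta$. This gives (ii).
\end{proof}

The separation in (ii) makes the logarithmic singularity uniformly negligible. Hence, uniformly in $i$ and on $\mathcal G_n$,
\begin{equation}\label{fekete}
\frac1r\log|p_T'(t_i)|=-U^\eta(t_i)+o(1),\qquad \frac1{r^2}\log|\Delta(t)|^2=-\En(\eta)+o(1).
\end{equation}
The same holds for any subfamily of size proportional to $n$ whose empirical measure tends to $\eta$.

\section{An LDP for singular values and eigenvalues}\label{s3}

We make the following assumption.
\begin{itemize}
\item[(V)] $V:[0,1]\to\R\cup\{\infty\}$ is continuous and finite on $[0,1)$. If $V(1)=\infty$, then $V$ is nondecreasing near $1$.
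\end{itemize}
Let $\gamma_n\to1$ be positive numbers, and let $X\in\M$ have the law
\begin{equation}\label{ens}
\frac1{Z_n}\exp\Bigl(-\gamma_n\frac{\beta n}2\sum_{i=1}^nV(\alpha_i)\Bigr)1_{\{\|X\|\le1\}}\,dX .
\end{equation}

\begin{theo}\label{main}
Assume {\rm(V)}. In each of the classes A, AI$^\dagger$, AII$^\dagger$, the pair $(L(\alpha),L(z))$ satisfies under \eqref{ens} an LDP on $\Pm([0,1])\times\Pm(\D)$ with speed $n^2$ and good rate function $I_\beta$. With $H$ as in \eqref{H},
\begin{align}
I_2(\sigma,\mu)&=\int V\,d\sigma+H(\sigma,\mu)+\En(\mu)-c_V,\\
I_1(\sigma,\mu)&=\tfrac12I_2(\sigma,\mu),\\
I_4(\sigma,\mu)&=\inf_{\eta\succ\mu}\bigl\{2I_2(\sigma,\eta)+\En(\mu)-\En(\eta)\bigr\}.\label{I4}
\end{align}
Here $c_V\in\R$ is fixed by $\min I_2=0$, the infimum is over $\eta\in\Pm(\D)$, and $I_4(\sigma,\mu)=\infty$ if $\En(\mu)=\infty$.
\end{theo}

\begin{cor}\label{cor}
One has $I_2\le I_4\le2I_2$, so the three rate functions have the same zeros. If the zero is unique, $(L(\alpha),L(z))$ converges to it almost surely in all three classes. For no $V$ satisfying {\rm(V)} is $I_4$ identically equal to $2I_2$.
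\end{cor}

\begin{proof}[Proof of the corollary]
Taking $\eta=\mu$ gives the upper bound. By \eqref{mono}, the expression in \eqref{I4} is at least $I_2(\sigma,\eta)+I_2(\sigma,\mu)$, which gives the lower bound. Convergence follows from the Borel--Cantelli lemma.

Let $\sigma$ have finite energy and support in $[a,1-a]$, $a>0$. Let $\eta$ and $\mu_\eps\prec\eta$ be uniform on $\D_{\sqrt a}$ and $\D_\eps$. The term $J$ vanishes for both. Hence $I_2(\sigma,\mu_\eps)$ and $I_4(\sigma,\mu_\eps)$ are both $\log(1/\eps)+O(1)$ as $\eps\to0$.
\end{proof}

\begin{remark}
By scaling, $[0,1]$ may be replaced by any interval $[0,R]$. The theorem does not cover weights of unbounded support or exactly prescribed singular values.
\end{remark}

\begin{remark}
The term $\En(\mu)$ in \eqref{I4} comes from the Jacobian between zeros and coefficients, as in the LDP of Zeitouni and Zelditch \cite{ZZ} for Gaussian polynomials.
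\end{remark}

We turn to the \emph{proof} of Theorem \ref{main}. Let $P_n$ be the image, under $X\mapsto(L(\alpha),L(z))$, of Lebesgue measure on $\{\|X\|\le1\}\subset\M$. We show that its local rate of decay at $(\sigma,\mu)$ is
\begin{equation}\label{R}
\begin{array}{ll}
k\bigl(H(\sigma,\mu)+\En(\mu)\bigr)&\quad(\beta=1,2),\\[2pt]
\En(\mu)+\inf_{\eta\succ\mu}\{\En(\eta)+2H(\sigma,\eta)\}&\quad(\beta=4),
\end{array}
\end{equation}
in a way that allows the weight to be inserted.

\medskip
The \emph{upper bound} needs two lemmas on polynomials. For $G\subset\Pm(\D)$ let $\mathcal P_n(G)$ be the set of monic polynomials of degree $n$ whose zeros have empirical measure in $G$.

\begin{lem}\label{vol}
Let $M<\En(\mu)$. There is a neighbourhood $G$ of $\mu$ such that, for large $n$, every $l\in\{n-2,n-1,n\}$ and every polynomial $p$, the set $\{g:\deg g<l,\ p+g\in\mathcal P_n(G)\}$ has volume at most $e^{-Mn^2}$ in $\C^l$.
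\end{lem}

\begin{proof}
Let $\mu_\eps$ be the convolution of $\mu$ with the uniform law on $\D_\eps$. By the submean inequality, if $G$ is small, each member of $\mathcal P_n(G)$ is bounded on $\D_2$ by $\exp(-n(U^{\mu_\eps}-\eps))$. Evaluation at points $\zeta_1,\dots,\zeta_l\in\D_2$ has Jacobian $|\Delta(\zeta)|^2$. So the logarithm of the volume is at most
\[
l\log\pi-2n\sum_i\bigl(U^{\mu_\eps}(\zeta_i)-\eps\bigr)-\log|\Delta(\zeta)|^2 .
\]
Averaging over $\mu_\eps^{\otimes l}$ gives $-n^2(\En(\mu_\eps)-2\eps+o(1))$. Now use the lower semi-continuity of $\En$.
\end{proof}

\begin{lem}\label{sweep}
Let $\mathcal O\subset\Pm(\D_4)$ be open and contain all $\eta\succ\mu$. There is a neighbourhood $G$ of $\mu$ with the following property for large $n$. Suppose $\|T\|\le1$, $|v|=1$, and some $p\in\mathcal P_n(G)$ satisfies
\[
|p(\zeta)|\le C(1+|\zeta|)\max\bigl(|p_T(\zeta)|,|q_{T,v}(\zeta)|\bigr)^{\lfloor n/r\rfloor}\qquad(\zeta\in\C).
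\]
Then for at least half of the $\xi$ in the polydisc of radius $n^{-2}$, the empirical eigenvalue measure of $T+v\xi$ lies in $\mathcal O$.
\end{lem}

\begin{proof}
The relation $\eta\succ\mu$ means that $\int U^\tau d\eta\le\int U^\tau d\mu$ for every uniform law $\tau$ on a disc. These conditions are closed. By compactness, $\mathcal O$ contains a set defined by finitely many of them, each relaxed by some $\eps>0$.

Write $q=q_{T,v}$. For every $\zeta$, and $\xi$ uniform in the polydisc,
\[
\E\log^+\frac{\max(|p_T|,|q|)}{|p_T-\xi q|}\le C\log n .
\]
This is clear if $|p_T|\ge2|q|$. Otherwise integrate over the coordinate of $\xi$ that multiplies the largest entry of $q$. Now integrate against the finitely many $\tau$ and use Markov's inequality and \eqref{feed}. For at least half of the $\xi$ we get
\[
-\frac1r\int\log|p_{T+v\xi}|\,d\tau\le-\frac1n\int\log|p|\,d\tau+o(1)
\]
for all these $\tau$. This is the required inequality if $G$ is small.
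\end{proof}

Recall that for $M<\En(\eta)$ one has $|\Delta(t)|^2\le e^{-Mr^2}$ when $L(t)$ is near $\eta$ and $r$ is large. In \emph{class A} the upper bound is therefore immediate from Proposition \ref{triup}.

In the other classes let $\mathcal A$ be the event that $\|X\|\le1$, $L(\alpha)\in O$ and $L(z)\in G$. Fix $M<\En(\mu)$. Perturbations of $X$ of norm $o(1)$ or of bounded rank change $L(\alpha)$ by $o(1)$. So they keep it in a given neighbourhood $O'$ of $\sigma$, provided $O$ is small.

\emph{Class AII$^\dagger$.} Let $M'<\inf_{\eta\succ\mu}\{\En(\eta)+2H(\sigma,\eta)\}$. By Proposition \ref{triup} and compactness of $\{\eta\succ\mu\}$, there are $O'$ and $\mathcal O$ as in Lemma \ref{sweep} such that
\[
\mathcal A'=\{\Gamma=0,\ \|X\|\le4,\ L(\alpha)\in O',\ L(t)\in\mathcal O\}
\]
has $dT\,dB$-measure at most $e^{-M'n^2}$. Choose $G$ according to both lemmas.

In Proposition \ref{int}(a), fix $B$ and $v$, put $\hat v=v/|v|$, and foliate the space of all $T$ by the affine spaces $\{T+\hat v\xi\}$. On each leaf, \eqref{feed} and Lemma \ref{vol} give $\int1_{\mathcal A}|K(T,v)|^2d\xi\le e^{-Mn^2}$. If a leaf meets $\mathcal A$, then by Lemma \ref{sweep} it meets $\mathcal A'$ in a set of volume at least $e^{-Cn\log n}$. By Fubini's theorem,
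\[
P_n(O\times G)\le\exp\bigl(-(M+M')n^2+Cn\log n\bigr).
\]

\emph{Class AI$^\dagger$.} Let $M'<\frac12H(\sigma,\mu)$. By \eqref{mono}, Proposition \ref{triup} and compactness, we can choose $O'$ and $\mathcal O$ so that
\begin{equation}\label{Tset}
\{X\in\T:\ \|X\|\le4,\ L(\alpha)\in O',\ L(t)\in\mathcal O\}
\end{equation}
has measure at most $e^{-M'n^2}$. Use Proposition \ref{int}(b), and write $K=K(T\tp,w)$, $q=q_{T\tp,w}$. On $\mathcal A$ we have $|w|\le1$.

After a unitary change of basis, the entries $q_0,\dots,q_{r-1}$ of $q$ have degrees $0,\dots,r-1$. Their leading coefficients are at most $C^n$, and the product of their moduli is $|K|$. Let $\mathcal B$ be the space of symmetric matrices that are tridiagonal in this basis. The products $q_j^2$ and $q_jq_{j+1}$ have the degrees $0,\dots,2r-2$. Hence $B\mapsto q\tp Bq$ maps $\mathcal B$ onto the polynomials of degree less than $2r-1$, with real Jacobian at least $C^{-n}|K|^8$.

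Put $\hat w=w/|w|$, and foliate the space of pairs $(T\tp,B)$ by the affine spaces $\{T\tp+\hat w\xi\}\times(B+\mathcal B)$. Both $q$ and $K$ are constant on each leaf. Let $1/4<\theta<1/2$. By \eqref{char} and Lemma \ref{vol}, a leaf meets $\mathcal A$ in a set of volume at most
\[
C^n\min\bigl(1,e^{-Mn^2}|K|^{-8}\bigr)\le C^ne^{-\theta Mn^2}|K|^{-8\theta}.
\]
Suppose this set is nonempty. Then \eqref{char} provides the hypothesis of Lemma \ref{sweep} for $(T\tp,\hat w)$. So on a subset of the leaf of volume at least $e^{-Cn\log n}$, the matrix obtained by setting $w=0$ satisfies the three conditions in \eqref{Tset}.

Apply Fubini's theorem, the Schur decomposition and \eqref{Ktri}. Then $P_n(O\times G)$ is at most $\exp(-\theta Mn^2+Cn\log n)$ times the integral over \eqref{Tset} of
\[
|\Delta(t)|^{4-8\theta}\int_{\D^r}\prod_j|w_j+a_j|^{2-8\theta}\,dw .
\]
Since $-2<2-8\theta<0$, integrating over $w_r,\dots,w_1$ in turn bounds the inner integral by $C_\theta^n$. Also $|\Delta(t)|^{4-8\theta}\le e^{C(1-2\theta)n^2}$. Let $\theta\to1/2$. The rate of decay is at least $M/2+M'$, and the upper bound is complete.

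\medskip
For the \emph{lower bound} we first reduce to regular pairs. Write $W(\sigma,\eta)=\int V\,d\sigma+H(\sigma,\eta)$. Note that $\mu\prec\eta$ implies $\En(\eta)\le\En(\mu)$.

\begin{lem}\label{approx}
Let $\mu\prec\eta$, $\En(\mu)<\infty$, $W(\sigma,\eta)<\infty$ and $\eps_0>0$. There are $R_0<1$, a measure $\sigma'$, measures $\mu'\prec\eta'$ with bounded densities on $\D_{R_0}$, and regular pairs $(\sigma_j,\eta_j)$, with the following properties.
\begin{itemize}
\item[(i)] $(\sigma',\mu')$ is within $\eps_0$ of $(\sigma,\mu)$, and $\mu'=\eta'$ if $\mu=\eta$.
\item[(ii)] $\supp\sigma_j\subset(0,R_0^2]$, $\sigma_j\to\sigma'$, $\eta_j\to\eta'$, and $U^{\eta_j}\to U^{\eta'}$ uniformly.
\item[(iii)] $\En(\mu')\le\En(\mu)+\eps_0$, $\En(\eta')\le\En(\eta)+\eps_0$, and $\limsup_jW(\sigma_j,\eta_j)\le W(\sigma,\eta)+\eps_0$.
\end{itemize}
\end{lem}

\begin{proof}
For $\lambda<1$ near $1$, let $\sigma'$ be the image of $\sigma$ under $\alpha\mapsto\lambda\alpha+(1-\lambda)/2$. Put $R_0^2=(1+\lambda)/2$ and $e^{-h}=(1-\lambda)/2$. As $\lambda\to1$, we have $\int V\,d\sigma'\to\int V\,d\sigma$ by (V), and $E(\sigma')\to E(\sigma)$ by monotone convergence.

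Obtain $\mu',\eta'$ by convolving $\mu,\eta$ with the uniform law on a very small disc and then dilating by $\lambda$. The energies increase by at most $\log(1/\lambda)$. Moreover,
\[
x_{\sigma'}\ge(x_\sigma+\log\lambda)\vee(-h),\qquad y_{\eta'}\le(y_\eta+\log\lambda)\vee(-h).
\]
So $J$ does not increase, by (J1).

Next push the mass of $\eta'$ in $\D_a$, where $a^2<e^{-h}$, radially onto the boundary circle. Call the result $\eta''$. This leaves $J$ unchanged, and it changes the potential uniformly little as $a\to0$. Now $x=x_{\sigma'}$ and $y=y_{\eta''}$ are bounded, and $c=\int(x-y)\ge0$ by (J2).

We absorb the defect $c$ in a few very small singular values. Put
\[
x_\delta=x-\frac c\delta\,1_{[0,\delta]},
\]
and let $\sigma_\delta$ be the corresponding measure. Then $\sigma_\delta\to\sigma'$ as $\delta\to0$, and $E(\sigma_\delta)\le E(\sigma')+c\delta/2$. We claim that
\begin{equation}\label{defect}
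\Lambda(s,x_\delta)\ge\Lambda(s,x)-c\,s(\delta)-o(1)\qquad(\delta\to0),
\end{equation}
uniformly over nondecreasing $s$ with a fixed bound.

Take $\beta=2$, $d=\lfloor\delta n\rfloor$, and let $\Pi$ project onto the first $d$ coordinates. Replace $U$ by $(1-2\Pi')U$, where $\Pi'$ is an independent uniform projection of rank $d$. The result is again Haar distributed, and $\tr(sUxU^*)$ changes by $O(d)$. Any two subspaces of dimension $d$ are exchanged by such a reflection: let $\Pi'$ project onto the span of the sums of corresponding principal vectors. An operator norm ball of radius $\delta$ in the Grassmannian has probability at least $(\delta/C)^{2dn}$ (\cite{Sz}). So, with at least this conditional probability, the new $U\Pi U^*$ is within $4\delta$ of $\Pi$. In that case $\tr(sU\Pi U^*)\le d(s(\delta)+C\delta)$, and \eqref{defect} follows.

Subtract the constant $s(\delta)$ from $s$ and take the positive part. By \eqref{defect} and \eqref{lip}, with the same uniformity,
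\begin{equation}\label{defect2}
\la s,y\ra-\Lambda(s,x_\delta)\le J(x,y)+o(1).
\end{equation}

For $\eps>0$ let $s$ be the unique maximizer in $L^2$ of $\la s,y\ra-\Lambda(s,x_\delta)-\frac\eps2\|s\|_2^2$. It is nondecreasing, by rearrangement. The function $\tilde y=y-\eps s$ is a subgradient at $s$, so $s$ is bounded and $\tilde y=\nabla\Lambda(s,x_\delta)$. Now $\tilde y$ is nondecreasing, nonpositive and of mean $\int y$. Looking at the right endpoint for the upper bound, we get
\[
\inf y\le\eps s\le\sup y-\int y .
\]
Thus $\tilde y$ is bounded uniformly in $\eps$ and $\delta$, and \eqref{defect2} applies for fixed $\eps$. It gives
\[
J(x_\delta,\tilde y)+\eps\|s\|_2^2=\la s,y\ra-\Lambda(s,x_\delta)\le J(x,y)+o(1).
\]
Let $\delta\to0$ and then $\eps\to0$. We obtain $\tilde y\to y$ in $L^2$ and $\limsup J(x_\delta,\tilde y)\le J(x,y)$.

Change the moduli under $\eta''$ by the quantile coupling from $y$ to $\tilde y$, keeping the arguments. Together with $\sigma_\delta$ this gives regular pairs. Their second components lie on a fixed annulus and have a fixed bounded angular density. Their potentials are therefore equicontinuous and converge uniformly to $U^{\eta''}$. A diagonal sequence with $a\to0$ finishes the proof.
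\end{proof}

All matrices constructed below have norm bounded away from $1$. On them the weight in \eqref{ens} is governed by a bounded continuous function of $L(\alpha)$. In classes A and AI$^\dagger$ it therefore suffices, by Lemma \ref{approx} with $\mu=\eta$, to bound $P_n$ from below near a regular pair $(\sigma,\eta)$.

In \emph{class A} this follows from Proposition \ref{trilow} and \eqref{fekete}.

In \emph{class AI$^\dagger$} take $X_0\in\mathcal G_n$, and let $w$ range over the polydisc of radius $\exp(-n^{3/4})$. Remove from $\C$ the discs of radius $n^{-3/2}$ around the eigenvalues of $X_0$. On the remaining set the resolvent of $X_0$ is at most $\exp(3n^{2/3})$, by Proposition \ref{trilow}(iii). So switching on $w$ moves no eigenvalue out of its component of the union of discs, and $L(z)\to\eta$. By \eqref{Ktri} and \eqref{fekete},
\[
|\Delta(t)|^2\int|K(T\tp,w)|^2dw\ge|\Delta(t)|^4e^{-Cn^{7/4}}=\exp\bigl(-\tfrac12n^2\En(\eta)-o(n^2)\bigr).
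\]
Integration over $\mathcal G_n$ gives the bound.

In \emph{class AII$^\dagger$} we have to move the spectrum from $\eta$ to $\mu$. Call a monic polynomial \emph{reachable} from $(T,v)$ if it equals $p_{T+v\xi}$ for some $|\xi|\le1/n$. In Proposition \ref{int}(a) replace $T$ by $T+v\xi$, average over this ball, whose volume is at most $1$, and use \eqref{feed}. We get
\begin{equation}\label{reach}
P_n(O\times G)\ge\int|\Delta(t)|^2\ {\rm vol}\{p\in\mathcal P_n(G)\text{ reachable from }(T,v)\}\,dX\,dv .
\end{equation}
The integral may be taken over any set of $(X,v)\in\T\times\{|v|\le1\}$ on which all these perturbations are contractions with $L(\alpha)\in O$.

Take the objects of Lemma \ref{approx}, and neighbourhoods $O$ of $\sigma'$ and $G$ of $\mu'$. The remaining parameters are chosen in the following order:
\begin{itemize}
\item radii $R_0<R_1<R_2<R_3<1$, and a small $\theta>0$ depending only on them;
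\item a small $\delta>0$, with $d=\lfloor\delta n\rfloor$ and $m=n-d$;
\item $\eps>0$ such that $e^{5\eps}(R_1+\theta)^\delta<R_2^\delta$;
\item any large $j$, so that in particular $|U^{\eta_j}-U^{\eta'}|<\eps$.
\end{itemize}

\emph{Step 1: attaching a Jordan block.} Start from $\mathcal G_n$ for $(\sigma_j,\eta_j)$. Delete from $T$ and $B$ the rows and columns of a fixed set of $d$ indices, chosen so that the remaining $t_i^0$ still have limit law $\eta_j$. Call the remaining triangular block $T_0$ and its eigenvalues $t_1,\dots,t_m$. Append $d$ new indices at the end:
\[
T=\begin{pmatrix}T_0&Y\\0&D\end{pmatrix}.
\]
Let the diagonal entries $\tau_i$ of $D$ be uniform on $\D_\theta$. Let all other new coordinates of $\T$ be independent and uniform on discs of radius $\theta/\sqrt n$. These discs are centred at $R_3$ on the superdiagonal of $D$ and at $0$ elsewhere. Let $v=(v_0,v_1)\in\C^m\times\C^d$ be within $n^{-2}$ of $(0,\dots,0,\frac12)$.

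Put $q_D=q_{D,v_1}$ and $a(\zeta)=p_D(\zeta)v_0+Yq_D(\zeta)$. Let $l_i$ be a unit left eigenvector of $T_0$ for $t_i$. For every choice of $T_0,\tau,v$, the following two events hold with probability tending to $1$, uniformly. First, the new entries differ from their centres by a matrix of norm at most $C\theta$. Second,
\begin{equation}\label{anti}
|l_i\,a(t_i)|\ge n^{-5}|q_D(t_i)|\qquad(i\le m).
\end{equation}
The first is the standard norm bound for independent bounded centred entries. For \eqref{anti}, condition on everything except the entry of $Y$ with the largest coefficient. We restrict to these events. Then $\|X\|\le R_3+C\theta<1$, and $L(\alpha)$ is within $O(\delta)+o(1)$ of $\sigma_j$.

The $n^2-m^2\le2\delta n^2$ deleted coordinates lay in a Euclidean ball of radius $\sqrt{2n}$, of volume at most $(C/\delta n)^{n^2-m^2}$. Compare this with the volume of the new discs, and apply Jensen's inequality to the factors of $|\Delta|^2$ that involve $\tau$. By Proposition \ref{trilow} and \eqref{fekete}, our set of $(X,v)$ has $|\Delta|^2dX\,dv$-measure at least
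\begin{equation}\label{step1}
\exp\Bigl(-n^2\bigl(2H(\sigma_j,\eta_j)+\En(\eta_j)+C_\theta\,\delta\log(1/\delta)+o(1)\bigr)\Bigr).
\end{equation}

\emph{Step 2: a criterion for reachability.} Let $\deg g<n$, and suppose that
\begin{equation}\label{crit}
\Bigl|\frac{g(t_i)}{p_{T_0}'(t_i)}\Bigr|\le R_2^d\quad(i\le m),\qquad
\Bigl|\frac g{p_{T_0}}\Bigr|\le R_2^d\quad\text{on }|\zeta|=R_3 .
\end{equation}
We claim that $p_T-g$ is reachable for large $n$.

Write $R_\pm=R_3\pm C_1\theta$, with a large absolute constant $C_1$. For small $\theta$ we have $R_2R_+<R_-^2$. The matrix $\tilde D=D+2R_3v_1(1,0,\dots,0)$ is within $C\theta$ of $R_3$ times a cyclic permutation matrix. So $\|(\tilde D-\tau_i)^{-1}\|\le1/R_-$. Also $(\zeta-\tilde D)q_D=p_{\tilde D}v_1$, by \eqref{feed}.

Suppose $\xi q_D$ vanishes at $\tau_i$, and put $\xi'=\xi(\tilde D-\tau_i)^{-1}$. Then
\[
\xi q_D=(\zeta-\tau_i)\,\xi'q_D-p_{\tilde D}\,\xi'v_1 .
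\]
Evaluation at $\tau_i$ gives $\xi'v_1=0$, so $\xi'q_D=\xi q_D/(\zeta-\tau_i)$. The last entry of $q_D$ is $(v_1)_d\prod_{i<d}(\zeta-\tau_i)$. By repeated division, for $0\le l<d$ the polynomial $\prod_{i\le l}(\zeta-\tau_i)$ equals $\xi q_D$ with $|\xi|\le3R_-^{l+1-d}$. Expand in this Newton basis and use Cauchy's estimate. Every polynomial $g_1$ of degree less than $d$ can then be written as
\begin{equation}\label{newton}
g_1=\xi_1q_D,\qquad|\xi_1|\le3d\,R_-^{-d}\max_{|\zeta|=R_3}|g_1| .
\end{equation}
Taking $g_1=1$ shows that $|q_D|\ge R_-^d/(3d)$ everywhere. In the other direction, the resolvent bound on $|\zeta|=\|D\|+\theta$ or a slightly larger circle, and the maximum principle, give $|a|\le C_\theta R_+^d$ on $\D_{R_3}$.

Now $q_{T,v}=(\adj(\zeta-T_0)\,a,\ p_{T_0}q_D)$. Put
\[
c_i=\frac{g(t_i)}{p_{T_0}'(t_i)\,l_i\,a(t_i)},\qquad
g_1=\frac g{p_{T_0}}-\sum_{i\le m}c_i\,\frac{l_i\,a(\zeta)}{\zeta-t_i}.
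\]
The poles cancel, so $g_1$ is a polynomial of degree less than $d$. With $\xi_1$ from \eqref{newton} and $\xi=(\sum c_il_i,\ \xi_1)$, we have $g=\xi q_{T,v}$. By \eqref{anti} and \eqref{crit}, $|c_i|\le n^C(R_2/R_-)^d$. Hence $|\xi|\le n^C(R_2R_+/R_-^2)^d$, which is exponentially small. This proves the claim.

\emph{Step 3: counting reachable polynomials.} Let $p_0$ be monic of degree $m$, with zeros in $\D_{R_0}$ whose empirical measure lies in a small neighbourhood of $\mu'$. By Jensen's inequality with respect to $(\mu')^{\otimes m}$, these $p_0$ fill a volume of at least $\exp(-m^2\En(\mu')-o(n^2))$.

We have $U^{\eta'}\le U^{\mu'}$, with equality outside $\D_{R_0}$ by the maximum principle. The potential $U^{\mu'}$ is continuous. So the submean inequality and \eqref{fekete} give
\[
\Bigl|\frac{p_0(t_i)}{p_{T_0}'(t_i)}\Bigr|\le e^{2\eps n},\qquad
\Bigl|\frac{p_0}{p_{T_0}}\Bigr|^{\pm1}\le e^{2\eps n}\quad\text{on }|\zeta|\ge R_1 .
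\]
Let $f=p_{T_0}p_D/p_0$, and let $f_+$ be its polynomial part, which is monic of degree $d$. By Cauchy's formula on $|\zeta|=R_1$, both $|f_+(t_i)|$ and $\max_{|\zeta|=R_3}|f-f_+|$ are at most $Ce^{2\eps n}(R_1+\theta)^d$.

Let $p_1$ be any monic polynomial of degree $d$ whose coefficients are within $R_1^d$ of those of $f_+$. Put $g=p_T-p_0p_1=p_0(f-p_1)$. Since $f(t_i)=0$, both quantities in \eqref{crit} are at most $Cde^{4\eps n}(R_1+\theta)^d\le R_2^d$. So $p_0p_1$ is reachable. Its zeros are eigenvalues of a contraction, and all but $d$ of them are zeros of $p_0$. Thus $p_0p_1\in\mathcal P_n(G)$ if $\delta$ is small.

The map $(p_0,p_1)\mapsto p_0p_1$ is at most $2^n$-to-one. Its complex Jacobian is the resultant, that is, the product of the values of $p_1$ at the zeros of $p_0$. Averaging over the constant coefficient of $p_1$, the logarithm of the modulus of each factor has mean at least $d\log R_1-1$. By Jensen's inequality, the volume in \eqref{reach} is therefore at least
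\[
\exp\bigl(-n^2(\En(\mu')+C\delta+o(1))\bigr).
\]
Combine this with \eqref{step1} and insert the weight. Let $n\to\infty$, $j\to\infty$, $\delta\to0$ and $\eps_0\to0$, in this order. The rate of decay of the weighted measure near $(\sigma,\mu)$ is at most $\En(\mu)+\En(\eta)+2W(\sigma,\eta)$, for every $\eta\succ\mu$. This completes the lower bound.

\medskip
Since $V$ is lower semi-continuous and bounded below, the weight may also be inserted in the upper bound. Thus, before division by $Z_n$, the local upper and lower rates of \eqref{ens} both equal $k\int V\,d\sigma$ plus \eqref{R}. The state space is compact, so \cite[Thm.\ 4.1.11]{DZ} gives the full large deviation bounds and the lower semi-continuity of this function. It never equals $-\infty$, and it is finite at regular pairs. So its minimum is finite; call it $c_V$ when $\beta=2$. The minimum is then $kc_V$ in every class. For $\beta=4$ this uses $\En(\eta)\le\En(\mu)$. Dividing by $Z_n$ proves Theorem \ref{main}. \qed

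\section{Application to truncated circular ensembles}\label{s4}

\subsection{LDP for truncations of the COE, CUE and CSE}

Let $X$ be the upper left $n\times n$ corner of an $N\times N$ matrix from the circular ensemble with index $\beta$, sizes being counted in quaternions if $\beta=4$. This is the reflection matrix of a chaotic cavity with leads of $n$ and $N-n$ channels. Assume that $N/n\to\kappa\in(2,\infty)$. On the open unit disc put
\[
Q(z)=-(\kappa-1)\log(1-|z|^2),\qquad \mathfrak m(dz)=\frac{\kappa-1}{\pi(1-|z|^2)^2}\,d^2z ,
\]
and let $Q=\infty$ on the unit circle.

\begin{cor}\label{trunc}
For $\beta=1,2,4$ the measure $L(z)$ satisfies an LDP on $\Pm(\D)$ with speed $n^2$ and good rate function $\mathcal I_\beta$, where
\begin{gather*}
\mathcal I_2(\mu)=\En(\mu)+\int Q\,d\mu-c_\kappa,\qquad \mathcal I_1=\tfrac12\mathcal I_2,\\
\mathcal I_4(\mu)=\En(\mu)+\inf_{\eta\succ\mu}\Bigl\{\En(\eta)+2\int Q\,d\eta\Bigr\}-2c_\kappa ,
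\end{gather*}
and $c_\kappa$ is fixed by $\min\mathcal I_2=0$. In each case $L(z)$ converges almost surely to the restriction of $\mathfrak m$ to $\{|z|^2\le1/\kappa\}$.
\end{cor}

\begin{proof}
For $N\ge2n$ the matrix $X$ has Lebesgue density proportional to $\prod(1-\alpha_i)^{k(N-2n+1)-1}$ on the contractions in $\M$ (\cite[Sec.\ II]{Be}). This is \eqref{ens} with $V(\alpha)=-(\kappa-2)\log(1-\alpha)$. By the contraction principle, $L(z)$ has rate function $\inf_\sigma I_\beta(\sigma,\cdot)$.

For $\beta=2$ the eigenvalue density is proportional to $|\Delta(z)|^2\prod(1-|z_i|^2)^{N-n-1}$ (\cite{ZS}). Petz and R\'effy \cite{PR} proved that it satisfies an LDP with rate function $\mathcal I_2$, whose unique zero is the stated measure. Rate functions are unique, so $\inf_\sigma I_2(\sigma,\cdot)=\mathcal I_2$. Minimizing $I_1$ and $I_4$ over $\sigma$ gives the other two formulae. Convergence follows as in Corollary \ref{cor}.
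\end{proof}

\subsection{Comparison with the Coulomb gas}

The planar Coulomb gas with index $\beta$ in the field $Q$ has rate function $\frac\beta2\mathcal I_2$. The truncated COE thus shares all its large deviations of speed $n^2$ with the gas at $\beta=1$. For the truncated CSE the agreement with $\beta=4$ has a sharp threshold.

\begin{prop}
Let $\mathcal I_2(\mu)<\infty$. Then $\mathcal I_4(\mu)=2\mathcal I_2(\mu)$ if $\mu\le2\mathfrak m$, and $\mathcal I_4(\mu)<2\mathcal I_2(\mu)$ otherwise.
\end{prop}

\begin{proof}
For $\eta\succ\mu$ put $u=U^\mu-U^\eta\ge0$. Since $Q(z)=2\int\log^+|z/\zeta|\,\mathfrak m(d\zeta)$, averaging over circles gives $\int Q\,d(\eta-\mu)=2\int u\,d\mathfrak m$. Also $\En(\eta)-\En(\mu)=\En(\eta-\mu)-2\int u\,d\mu$. Hence
\[
\mathcal I_4(\mu)-2\mathcal I_2(\mu)=\inf_{\eta\succ\mu}\Bigl\{2\int u\,d(2\mathfrak m-\mu)+\En(\eta-\mu)\Bigr\}.
\]
If $\mu\le2\mathfrak m$, both terms are nonnegative and $\eta=\mu$ is optimal.

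Otherwise, apply the differentiation theorem for measures. It gives $\eps>0$ and a compact set $A\subset\D_{1-2\eps}$ with $\mu(A)>0$, such that $\mu$ exceeds $2\mathfrak m$ on every disc of radius at most $\eps$ centred in $A$. Form $\eta$ by replacing a fraction $\theta$ of $\mu|_A$ by its convolution with the uniform law on the circle of radius $\eps$. Then
\[
u(\zeta)=\theta\int_A\int_0^\eps1_{\{|\zeta-z|\le\rho\}}\,\frac{d\rho}\rho\,\mu(dz).
\]
So the first term is a negative multiple of $\theta$, while the second is $O(\theta^2)$.
\end{proof}

\end{document}
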